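# MOTION REACHES ITS RATE BEFORE IT CONCENTRATES: THE EXACT HORIZON OF MOBILE SOUND-FIELD ESTIMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A microphone array that follows reflected Brownian motion estimates $K$ room modes with a Bayes risk asymptotic to a known constant divided by the number of snapshots. The known guarantee comes within relative error $\theta$ of this limit after a recording time $\widetilde O(K/\theta^2)$. We determine the true horizon, with its leading constant, in every convex polyhedral room that the array covers. At snapshot spacing $\Delta$ it is of order $(K+K^{1/3}/\Delta)/\theta$ snapshots, with no logarithm. A rapidly sampled array therefore needs a recording time of order $K^{1/3}/\theta$. The result follows from a two-term expansion of the risk that is uniform in the mode count, the spacing and the noise level. Below a constant multiple of $K+K^{1/3}/\Delta$ snapshots, the risk exceeds its limit by a polynomial factor. Under rapid sampling the expansion takes hold while the empirical information matrix still diverges in operator norm, so concentration in that norm cannot yield it.

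## 1 Introduction

A limit on the risk helps an experimenter only if the recording is long enough to reach it. Anonymous (2026, Theorem 1) proves that a Brownian array satisfies

$$T\,\mathbb E\|\hat{\mathbf c}-\mathbf c\|^2\longrightarrow \sigma^2\operatorname{tr}\big((I_K-B)^{-1}\big)|D|/m. \tag{1}$$

In covered rooms, their argument reaches relative error $\theta$ after $\widetilde O(K/(\theta^2\rho_\star\Delta))$ snapshots, where $\rho_\star$ is the spectral gap of the motion. They leave the sharpness of this horizon and the second-order term open.

That bound charges one mixing time per mode. In one mixing time, however, a Brownian path visits about $K^{2/3}$ of the $K$ wavelength-sized cells of the room. The path also need not visit every cell. In three dimensions, the cost of a hole grows exponentially in its radius and its probability decays exponentially in its radius. A constant amount of oversampling makes the decay win. This paper proves the following.

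- A two-term expansion of the risk with a closed-form second term, and a failure regime at the same scale (Theorem 1).
- The horizon of (1) with its leading constant, from above and from below (Corollary 1).
- A separation between this horizon and the time needed for operator-norm concentration (Proposition 1).

## 2 Related work

**Concentration along a trajectory.** Anonymous (2026) combines regeneration with the matrix Bernstein inequality. Neeman et al. (2024) give matrix inequalities under a spectral gap, and Peng et al. (2025) put the long-run variance in the leading term. These bounds retain a term proportional to the mixing time times the norm of one summand. For $\Delta\le1$ they therefore need at least order $K\log K/\Delta$ snapshots here.

**Independent samples.** Cohen et al. (2013) prove stability of least squares from order $K\log K$ samples. Nordio et al. (2008) study bandlimited reconstruction at a fixed oversampling ratio. Mourtada (2022) bounds the expected inverse trace to second order under small-ball and moment conditions. We use the same resolvent expansion, but no small-ball constant is uniform in $K$ here, because a field can concentrate in one cell.

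**Paths as sampling sets.** Unnikrishnan & Vetterli (2013) and Ehler & Gröchenig (2026) treat deterministic curves, and Rastogi & Kumar (2017) simulate random ones. Guillaume (2026) shows that capacity governs the recovery of topology from a reflected Brownian path. Covering at resolution $K^{-1/3}$ takes time of order $K^{1/3}\log K$ there. Our horizon is shorter by the logarithm.

**Borrowed methods.** Harmonic extension of eigenfunction sums follows Jerison & Lebeau (1999). Remez inequalities enter sampling in Kovrijkine (2001), and the discrete form is due to Yomdin (2011). Reweighting irregular samples follows Gröchenig (1992). Our lower bound is a Lifshitz-tail argument of the kind described by Sznitman (1998).

## 3 Setup

We use the model of Anonymous (2026). The room $\Omega\subset\mathbb R^3$ is a bounded open convex polyhedron with orthonormal Neumann eigenpairs $(\lambda_j,\varphi_j)$. Write $\varphi=(\varphi_1,\dots,\varphi_K)^\top$, let $V_K$ be the span of these modes, and put $k=\sqrt{\lambda_K}\asymp K^{1/3}$.

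The microphones have distinct offsets $p_1,\dots,p_m$, and $D=\bigcap_i(\Omega-p_i)$ is nonempty. Let $\kappa(z)=\#\{i:z-p_i\in D\}$. As in the earlier horizon bound, the room is *covered*, meaning $\kappa\ge1$ almost everywhere in $\Omega$.

The positions are $X_t=X(t\Delta)$ for $t=1,\dots,T$, where $X$ is stationary reflected Brownian motion on $D$ with generator $\frac12\nabla^2$. Each microphone reads $\mathbf c^\top\varphi(X_t+p_i)$ with independent $\mathcal N(0,\sigma^2)$ noise, and $\mathbf c\sim\mathcal N(0,\tau^2I_K)$. Put $\beta=\sigma^2/\tau^2$ and $\eta=\beta/T$.

For a measure $\omega$, let $M[\omega]=\int\varphi\varphi^\top d\omega$. With $w=\kappa/|D|$, define

$$\nu=\frac1T\sum_{t,i}\delta_{X_t+p_i},\qquad \hat M=M[\nu],\qquad M=\mathbb E\hat M=M[w\,dz]=\frac m{|D|}(I_K-B).$$

The Bayes risk is $(\sigma^2/T)\,\mathbb E\operatorname{tr}(\hat M+\eta)^{-1}$. Its ratio to the value predicted by (1) is

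$$r_T=\frac{\mathbb E\operatorname{tr}(\hat M+\eta)^{-1}}{\operatorname{tr}M^{-1}}.$$

Unless stated otherwise, constants depend only on the room and the array.

## 4 When motion reaches its rate

Define a scale, a geometric factor and a sampling factor by

$$H=k^3+\frac k\Delta,\qquad g=\frac{|D|}{|\Omega|}\,\frac{\int_\Omega\kappa^{-2}}{\int_\Omega\kappa^{-1}},\qquad S(a)=\int_0^2\coth\Big(\frac{ar^2}4\Big)\Big(3r^2-\frac94r^3+\frac3{16}r^5\Big)dr.$$

The bounds $\max(1,1/x)\le\coth x\le1+1/x$ give

$$\max(1,9/a)\le S(a)\le1+9/a,\qquad\text{so}\qquad K\,S(k^2\Delta)\asymp H. \tag{2}$$

**Theorem 1 (Two-term rate and its threshold).** *There are positive constants $K_0,u_0,u_1,c,C$ and a sequence $\epsilon_K\to0$ such that the following holds whenever $K\ge K_0$, $\Delta\ge e^{-\sqrt k}$ and $e^{-\sqrt k}\le\beta\le K$.*

*(a) If $T\ge u_0H$, then*

$$\Big|\,r_T-1-\frac gT\big(K\,S(k^2\Delta)-|\Omega|\beta\big)\Big|\le\frac HT\Big(\epsilon_K+C\sqrt{H/T}\Big). \tag{3}$$

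*(b) If $\beta\le T\le u_1H$, then $r_T\ge c\sqrt{T/\beta}$.*

The hypotheses include every fixed $\sigma,\tau,\Delta$ once $K$ is large. They also allow the spacing and the noise to shrink faster than any power of $K$.

Define the horizon $T_\star(\theta)$ as the least $T_0$ such that $|r_T-1|\le\theta$ for all $T\ge T_0$.

**Corollary 1 (Exact horizon).** *Fix $\sigma$ and $\tau$. There is $\theta_0>0$ such that, as $K\to\infty$, uniformly in $0<\theta\le\theta_0$ and $\Delta\ge e^{-\sqrt k}$,*

$$T_\star(\theta)=\frac{g\,K\,S(k^2\Delta)}{\theta}\big(1+o(1)+O(\sqrt\theta)\big)\asymp\frac{K+K^{1/3}/\Delta}{\theta}. \tag{4}$$

*Proof.* Put $h=gKS(k^2\Delta)\asymp H$. For small $\theta$, part (a) applies to every $T\ge h/(2\theta)$. It gives $r_T-1=(h/T)\big(1+o(1)+O(\sqrt\theta)\big)$ throughout that range, which yields both bounds. □

Two regimes follow from (2), each up to the error factor in (4). If $k^2\Delta\to\infty$, the horizon is $gK/\theta$ snapshots. If $k^2\Delta\to0$, the recording time is

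$$T_\star\Delta\simeq\frac{3g|\Omega|}{2\pi^2}\,\frac{\sqrt{\lambda_K}}{\theta}.$$

No admissible spacing gives a smaller leading constant, since $aS(a)\ge9$. The spectral gap appears in neither expression.

**Proposition 1 (The rate precedes concentration).** *If $K\to\infty$ with $k^2\Delta\le1$ and $H\le T=o(H\log K)$, then $\|\hat M-M\|_{\rm op}\to\infty$ in probability.*

For example, take $\Delta=k^{-2}$, fixed $\beta$ and $T\sim H\sqrt{\log K}$. Then $r_T\to1$, although the deviation controlled in the earlier proof diverges.

The proof of (3) expands the inverse around $M$. The main difficulty is to bound a fourth inverse moment of $\hat M+\eta$ at constant oversampling. We grow a cube near each cell until the path has sampled half of that cube. Propagation of smallness then recovers the field in the cell at a cost exponential in the size of the cube, including at edges and corners.

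## 5 Discussion

At fixed $\Delta$, the earlier horizon has the correct power of $K$. Corollary 1 removes its logarithms, replaces $\theta^{-2}$ by $\theta^{-1}$ and identifies the constant. Under rapid sampling it also lowers the recording time from order $K$ to order $K^{1/3}$.

We give no rate for $\epsilon_K$. The factor $g$ describes wavelengths below the microphone spacing, so it need not be accurate for a compact array at small $K$. We also do not show that $u_0$ and $u_1$ can be taken arbitrarily close.

## A Fluctuations of the information matrix

Throughout the appendices, $K$ is large and $u=T/H$. Put $E=\hat M-M$, $Q=M^{-1}$ and $\Pi(z,z')=\varphi(z)^\top\varphi(z')$. Coverage gives $cI\preceq M\preceq CI$. For random matrices, $\|A\|_p=(K^{-1}\mathbb E\operatorname{tr}|A|^p)^{1/p}$. The uniform law on $D$ is $\mu$.

### A.1 Standard facts

**(F1) Heat kernels** (Davies, 1989; Bass & Hsu, 1991). The Neumann kernel of $e^{t\nabla^2}$ on $\Omega$ satisfies $q_t(z,z')\le Ct^{-3/2}e^{-c|z-z'|^2/t}$ for $t\le1$. Hence $\Pi(z,z)\le CK$. The transition density $\pi_t$ of $X$ relative to $\mu$ satisfies $|\pi_t-1|\le Ct^{-3/2}$ for all $t>0$. For some $t_*\ge1$, it also satisfies $|\pi_t-1|\le2^{-t/t_*}$ when $t\ge t_*$.

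**(F2) Weyl laws** (Hörmander, 1968). We have $K\sim|\Omega|k^3/(6\pi^2)$. Let $\mathcal J(x)=\mathbb Ee^{iU\cdot x}$, with $U$ uniform in the unit ball. Then $(|\Omega|/K)\,\Pi(z,z+x/k)\to\mathcal J(x)$ locally uniformly on $\Omega\times\mathbb R^3$. Also $\Pi=o(K)$ uniformly on compact subsets of $\Omega^2$ off the diagonal. Splitting an eigenspace at the cutoff does not affect these limits, because its projection kernel is locally $o(K)$.

**(F3) Martingales** (Junge & Xu, 2003). Symmetric matrix martingale differences satisfy

$$\Big\|\sum d_j\Big\|_4^4\le C\Big\|\sum\mathbb E_{j-1}d_j^2\Big\|_2^2+C\sum\|d_j\|_4^4.$$

**(F4) Discrete Remez inequality** (Yomdin, 2011). Split a cube in $\mathbb R^3$ into $N^3$ equal open cells, and let a finite set $Z$ meet at least half of them. Every real polynomial $p$ of degree at most $d$, where $1\le d\le cN$, satisfies $\sup_{\rm cube}|p|\le C^d\max_Z|p|$. The constants are absolute.

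Indeed, for $t>\max_Z|p|$, the surface $p^2=t^2$ meets at most $CdN^2$ cells (Wongkew, 1993). So $|p|<t$ on a quarter of the cube, and the Remez inequality of Brudnyi & Ganzburg (1973) applies.

**(F5) Uncertainty** (Kovrijkine, 2001). If $h\in L^2(\mathbb R)$ is entire of exponential type at most one and $\Lambda\ge1$, then $\int_{|\xi|\le\Lambda}|h|^2\le e^{C\Lambda}\int_{|\xi|>\Lambda}|h|^2$, with $C$ absolute.

### A.2 A fourth-moment bound

**Lemma 1 (Occupation moments).** *Let $0\le\psi\le1$ with $\int_D\psi\le\ell^3$, and let $V=\sum_{t=1}^n\psi(X_t)$. With $\gamma=C(1+\ell^2/\Delta+n\ell^3)$ and any integer $p\ge1$,*

$$\sup_x\mathbb E_x\sum_{t=0}^n\psi(X_t)\le\gamma,\qquad \mathbb EV^p\le p!\,\gamma^{p-1}\,\mathbb EV.$$

*Proof.* By (F1), $\mathbb E_x\psi(X_t)\le C\ell^3+\min\{1,C\ell^3(t\Delta)^{-3/2}\}$. Summing gives the first bound. The second is Kac's argument: order the $p$ times and apply the Markov property $p-1$ times. □

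For a finite positive measure $\omega$, put $\tilde\omega(z)=\int q_{1/k^2}(z,z')\,d\omega(z')$.

**Lemma 2 (Smoothing).** *We have $\operatorname{tr}M[\omega]^4\le CK\int_\Omega\tilde\omega^4$ and $M[\omega]^2\preceq e\,M[\tilde\omega\,\omega]$.*

*Proof.* Let $f=v^\top\varphi$ and $A=\operatorname{diag}(e^{\lambda_j/k^2})$. Then $f$ is the heat evolution of $(Av)^\top\varphi$ at time $k^{-2}$. Jensen's inequality gives $M[\omega]\preceq A\,M[\tilde\omega\,dz]\,A$, and $\|A\|_{\rm op}\le e$. If $(f_i)$ is an orthonormal basis of $V_K$ diagonalizing $M[\tilde\omega\,dz]$, Jensen's inequality also gives

$$\sum_i\Big(\int f_i^2\tilde\omega\Big)^4\le\int\Pi(z,z)\,\tilde\omega(z)^4dz.$$

This proves the first claim. For the second,

$$|M[\omega]v|^2=\sum_{j\le K}\Big(\int f\varphi_j\,d\omega\Big)^2\le e\iint q_{1/k^2}(z,z')f(z)f(z')\,d\omega\,d\omega\le e\int f^2\tilde\omega\,d\omega.\quad\square$$

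Divide the snapshots into blocks of length $b=\lceil t_*/\Delta\rceil\le CH/k$, the last possibly shorter. Let $\mathbb E_j$ condition on the first $j$ blocks, with $\mathbb E_j=\mathbb E$ for $j\le0$. By (F1), the law of block $j$ given the first $j-2$ blocks has density in $[\frac12,\frac32]$ relative to its stationary law.

**Lemma 3 (Fluctuation size).** *If $T\ge H$, then $\|E\|_4\le Cu^{-1/2}$.*

*Proof.* Let $\omega_j$ count the microphone samples of block $j$, and let $Z_j=M[\omega_j]$. Apply Lemma 1 with $\ell=1/k$ to $\psi(x)=ck^{-3}\sum_iq_{1/k^2}(z,x+p_i)$. This gives $\mathbb E\tilde\omega_j(z)^4\le CbH^3$. With reversibility, it also gives $\mathbb E[\tilde\omega_j(X_t+p_i)\mid X_t]\le CH$ for $t$ in the block. Lemma 2 then yields

$$\|Z_j\|_4^4\le CbH^3,\qquad \mathbb EZ_j^2\preceq CbH\,I.$$

Write $Z_j-\mathbb EZ_j=\sum_{l\ge0}d_{j,l}$, where $d_{j,l}=(\mathbb E_{j-2l}-\mathbb E_{j-2l-2})Z_j$. For fixed $l$ and fixed parity of $j$, these are at most $2T/b$ martingale differences.

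For $l=0$, we have $\mathbb E_{j-2}d_{j,0}^2\preceq2\mathbb EZ_j^2$ and $\|d_{j,0}\|_4\le2\|Z_j\|_4$. So (F3) gives $\|\sum_jd_{j,0}\|_4^4\le C(T^2H^2+TH^3)$.

For $l\ge1$, (F1) gives $\|d_{j,l}\|_{\rm op}\le Cb4^{-l}$. So (F3) gives $\|\sum_jd_{j,l}\|_4\le C4^{-l}\sqrt{Tb}$. Summing over $l$ and both parities proves $\|TE\|_4\le C\sqrt{TH}$. □

### A.3 The second-order constant

**Lemma 4 (Trace asymptotics).** *For $l=1,2$, $\operatorname{tr}Q^l=(K/|\Omega|)\big(\int w^{-l}+o(1)\big)$. Uniformly in $\Delta>0$ and $T\ge H$,*

$$T\,\mathbb E\operatorname{tr}(Q^2EQE)=(K/|\Omega|)^2\,S(k^2\Delta)\int_\Omega w^{-2}+o(KH).$$

*Proof.* Put $Q_l(z,z')=\varphi(z)^\top Q^l\varphi(z')$. Then $|Q_l|\le CK$ and $\iint Q_l^2\le CK$.

Almost every $z$ has a neighborhood on which $w$ is constant. Fix such a point. We have $\int\Pi(z,\cdot)^2=\Pi(z,z)$, and Plancherel's theorem gives $\int\mathcal J^2=6\pi^2$. By (F2), the mass of $\Pi(z,\cdot)^2$ outside that neighborhood is therefore $o(K)$. Bessel's inequality gives

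$$|(M-w(z))\varphi(z)|^2\le\int(w(z')-w(z))^2\,\Pi(z,z')^2dz'=o(K).$$

Consequently

$$Q_l(z,z')=w(z)^{-l}\,\Pi(z,z')+o(K)\quad\text{uniformly in }z'. \tag{5}$$

Setting $z'=z$ and using dominated convergence proves the first claim, which is a Szegő limit.

Next define

$$\Psi(x,y)=\sum_{i,i'}(Q_1Q_2)(x+p_i,y+p_{i'}),\qquad \zeta(t)=\mathbb E\Psi(X(0),X(t))-\iint\Psi\,d\mu\,d\mu,$$

where $Q_1Q_2$ is the pointwise product. Stationarity gives

$$T\,\mathbb E\operatorname{tr}(Q^2EQE)=\sum_{|n|<T}(1-|n|/T)\,\zeta(|n|\Delta).$$

Since $\iint|\Psi|\,d\mu\,d\mu\le CK$, (F1) implies $|\zeta(s/k^2)|\le CK^2s^{-3/2}$.

Fix $L\ge1$. Started at an interior point, $X$ agrees with free Brownian motion up to time $L/k^2$ with probability tending to one. By (5) and (F2), the terms with $i\ne i'$ contribute $o(K^2)$. For the remaining terms, note that $\sum_i\int_Dw(x+p_i)^{-3}d\mu=\int w^{-2}$. Dominated convergence in the starting point gives

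$$(|\Omega|/K)^2\,\zeta(s/k^2)\longrightarrow\mathbb E\mathcal J(W_s)^2\int w^{-2}\quad\text{uniformly for }0\le s\le L, \tag{6}$$

where $W$ is standard Brownian motion. Also $\mathbb E\mathcal J(W_s)^2\le Cs^{-3/2}$.

Let $a=k^2\Delta$. At most $1+2L/a$ lags satisfy $|n|a\le L$, and each has $|n|/T\le L/k^3$. We apply (6) to them. The other lags contribute at most $CK^2L^{-1/2}(1+1/a)$, both to our sum and to its proposed limit. Since $K^2(1+1/a)\asymp KH$, we may let $K\to\infty$ and then $L\to\infty$.

It remains to sum the limit. For independent $U,U'$ uniform in the unit ball,

$$\sum_{n\in\mathbb Z}\mathbb E\mathcal J(W_{|n|a})^2=\mathbb E\sum_{n\in\mathbb Z}e^{-|n|a|U-U'|^2/2}=\mathbb E\coth\big(a|U-U'|^2/4\big).$$

This equals $S(a)$, because the polynomial in its definition is the density of $|U-U'|$. □

## B Inverse moments without concentration

### B.1 Propagation up to edges and corners

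**Lemma 5 (Polyhedral cones).** *Let $\Gamma\subseteq\mathbb R^3$ be an open convex polyhedral cone and $G=\Gamma\times\mathbb R$. Let $B_0\Subset G$ be a ball and $A\subset\overline G$ a compact set. There are $R,C>0$ and $\alpha\in(0,1)$ such that*

$$\|F\|_{L^2(A)}\le C\|F\|_{L^2(B_0)}^\alpha\|F\|_{L^2(G\cap B(0,R))}^{1-\alpha}$$

*for every $F\in H^1(G\cap B(0,R))$ that is harmonic with the weak Neumann condition on $\partial G$.*

*Proof.* Call a set *controlled* if such an inequality holds for it. Finite unions of controlled sets are controlled. It suffices to give each point of $\overline G$ a controlled relative neighborhood. We induct on the codimension $q\le3$ of the face containing the point in its relative interior. For $q=0$, use the classical three-ball inequality along a chain of interior balls.

For $q\ge1$, the domain is locally $\mathcal C\times\mathbb R^{4-q}$, with coordinates $(x,y)$ and a pointed cone $\mathcal C\subset\mathbb R^q$. Let $\mathcal L\ge0$ be the Neumann Laplacian of $\mathcal C$, and let $P_\Lambda=\mathbf 1(\sqrt{\mathcal L}>\Lambda)$. We first show that, for an absolute $C_0$,

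$$\|v\|\le e^{C_0\Lambda}\|P_\Lambda v\|\qquad\text{if }\Lambda\ge1\text{ and }\operatorname{supp}v\subset\{|x|\le1\}. \tag{7}$$

Expand $v$ in angular Neumann eigenfunctions. On each component, a Hankel transform of order $s\ge-\frac12$ maps isometrically onto $L^2(\xi\,d\xi)$ and turns $\sqrt{\mathcal L}$ into multiplication by $\xi$ (Cheeger & Taylor, 1982). For $q=1$ this is the cosine transform.

By the support condition, the transformed component is $\xi^sh(\xi)$, with $h$ even and entire of type at most one. Its squared norm is $\int_0^\infty|h|^2\xi^{2s+1}d\xi$. The weight is nondecreasing, so $h\in L^2(\mathbb R)$ and (F5) gives

$$\int_0^\Lambda|h|^2\xi^{2s+1}\le\Lambda^{2s+1}e^{C\Lambda}\int_\Lambda^\infty|h|^2\le e^{C\Lambda}\int_\Lambda^\infty|h|^2\xi^{2s+1}.$$

The constant does not depend on $s$, and summing over components proves (7).

Put $L=4C_0+4$. Rescale so that the product description holds near $\{|x|\le1,\ |y|\le L+1\}$. The part of this set in $\overline G$ with $|x|\ge\frac14$ meets only faces of smaller codimension, so it is controlled. Normalize the norm of $F$ on a sufficiently large ball to one, and let $\varepsilon$ be its norm on this part.

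Take a smooth cutoff $\chi(|x|)$ equal to one for $|x|\le\frac12$ and to zero for $|x|\ge\frac34$. Its gradient is tangent to $\partial\mathcal C$, so $v=\chi F$ retains the Neumann condition. Caccioppoli's inequality gives $\|\nabla^2v\|\le C\varepsilon$ over $|y|\le L$.

Set $v_\Lambda=P_\Lambda v$ and $\omega(y)=(e^{-\Lambda|y|/2}-e^{-\Lambda L/2})_+$. Testing $(\nabla_y^2-\mathcal L)v_\Lambda=P_\Lambda\nabla^2v$ against $\omega^2v_\Lambda$ gives

$$\Lambda^2\|\omega v_\Lambda\|^2\le\big\||\nabla\omega|\,v_\Lambda\big\|^2+C\varepsilon\|\omega v_\Lambda\|.$$

Since $|\nabla\omega|^2\le\frac12\Lambda^2(\omega^2+e^{-\Lambda L})$, we obtain $\|\omega v_\Lambda\|\le C(\varepsilon+e^{-\Lambda L/2})$. On $|y|\le1$ we have $\omega\ge\frac12e^{-\Lambda/2}$. Applying (7) for each such $y$ yields

$$\|v\|_{L^2(|y|\le1)}\le Ce^{\Lambda L/4}(\varepsilon+e^{-\Lambda L/2}).$$

Minimizing over $\Lambda\ge1$ bounds this by $C\varepsilon^{1/2}$, which completes the induction. □

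For $f=\sum v_j\varphi_j\in V_K$, define

$$F_f(z,y)=\sum_jv_j\varphi_j(z)\cosh(\sqrt{\lambda_j}\,y),\qquad f_*(z)^2=k\int_{\mathbb R}e^{-4k|y|}F_f(z,y)^2dy.$$

The function $F_f$ is harmonic, even in $y$, and satisfies the Neumann condition. Orthogonality gives $\|f_*\|\le\|f\|$. Below, integrals over balls are restricted to $\Omega$.

**Lemma 6 (Recovery from half a cube).** *There are constants $A,C,r_0$ with the following property. For each $x\in\Omega$ and integer $1\le n\le r_0k$, there is a cube $\square_{x,n}\subset\Omega\cap B(x,An/k)$ of side comparable to $n/k$. For every $L\ge1$, there are an integer $N_L$ and a constant $C_L\ge1$, independent of $x,n,K$, such that*

$$\int_{B(x,1/k)}f^2\le e^{C_Ln}k^{-3}\max_Zf^2+Ce^{-Ln}\int_{B(x,An/k)}f_*^2 \tag{8}$$

*for all $f\in V_K$, whenever the finite set $Z\subset\square_{x,n}$ meets at least half of its $(N_Ln)^3$ equal cells.*

*Proof.* **Model cones.** The room has finitely many tangent cones $\Gamma$, including $\mathbb R^3$. Let $A_0$ be a large absolute constant, chosen below. In each cone fix a cube $\square_\Gamma$, with center $a$ and side $s$, such that $B(a,2A_0s)\subset\Gamma\cap B(0,1)$. Let $B_0\subset\mathbb R^4$ be the ball of radius $s$ about $(a,0)$.

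Lemma 5, Caccioppoli's inequality and the trace inequality give common constants $R\ge2$ and $\alpha$ with

$$\|F(\cdot,0)\|_{L^2(\Gamma\cap B(0,1))}\le C\big(\sup_{B_0}|F|\big)^\alpha N_*^{1-\alpha},\qquad N_*=\|F\|_{L^2(G\cap B(0,R))}. \tag{9}$$

**Locating a cone.** Put $r=n/k$, and let $d_i$ be the distances from $x$ to the facet planes. Fix a large constant $A_1$. For some integer $l\ge0$ no larger than the number of facets, no $d_i$ lies in $(A_1^lr,A_1^{l+1}r]$.

If $r_0$ is small, compactness shows that the planes with $d_i\le A_1^lr$ have a common point in $\overline\Omega$. Hoffman's (1952) bound says that the distance to the solution set of a feasible linear system is at most a constant times the residual. It supplies such a point $x_0$ with $|x-x_0|\le C_HA_1^lr$. If there are no such planes, take $x_0=x$.

Set $\rho=(C_H+1)A_1^lr\asymp r$, so that $B(x,r)\subset B(x_0,\rho)$. For $A_1>C_H+R(C_H+1)$, all other planes miss $B(x_0,R\rho)$. In that ball, $\Omega$ agrees with $x_0+\Gamma$ for a tangent cone $\Gamma$. Define $\square_{x,n}=x_0+\rho\,\square_\Gamma$ and $F(z,y)=F_f(x_0+\rho z,\rho y)$. For a suitable $A$, the definition of $f_*$ gives

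$$\rho^3N_*^2\le e^{C_1n}\int_{B(x,An/k)}f_*^2. \tag{10}$$

**Using the samples.** Let $P$ be the degree-$d$ Taylor polynomial of $F$ at $(a,0)$. Interior derivative estimates give $\sup_{B_0}|F-P|\le C(C_2/A_0)^dN_*$, with $C_2$ absolute.

The polynomial $P$ is harmonic and even in $y$. Hence $P=\sum_l(-y^2)^l(\nabla^2)^lp/(2l)!$, where $p=P(\cdot,0)$. Center the cube and scale its side to one. The sum of the absolute coefficients of $p$ is then at most an absolute constant to the power $d$ times $\sup_{\rm cube}|p|$. Each application of $\nabla^2$ multiplies that sum by at most $d^2$. Thus $\sup_{B_0}|P|\le C_3^d\sup_{\square_\Gamma}|p|$, with $C_3$ absolute.

Suppose $d\le cN_Ln$, and note that $\square_\Gamma\times\{0\}\subset B_0$. Applying (F4) and taking $A_0$ large gives

$$\sup_{B_0}|F|\le C_4^d\max_Z|f|+Ce^{-d}N_*.$$

Insert this into (9) and use $X^\alpha Y^{1-\alpha}\le e^{(1-\alpha)d}X+e^{-\alpha d}Y$. The left side of (9) is then at most

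$$C(eC_4)^d\max_Z|f|+Ce^{-\alpha d}N_*.$$

Take $d=\lceil(L+C_1)/\alpha\rceil n$, and choose $N_L$ so that $d\le cN_Ln$. Squaring, multiplying by $\rho^3$ and using (10) proves (8). □

### B.2 Sampling half a cube

Let $\mathcal N$ be a maximal $1/k$-separated subset of $\Omega$. Each point lies in at most $Cn^3$ of the balls $B(x,An/k)$ with $x\in\mathcal N$. We can therefore fix $L$ so large that, for every choice of integers $n_x\ge1$, the last terms of (8) satisfy

$$\sum_{x\in\mathcal N}Ce^{-Ln_x}\int_{B(x,An_x/k)}f_*^2\le C\sum_{n\ge1}n^3e^{-Ln}\|f\|^2\le\tfrac12\|f\|^2. \tag{11}$$

With $L$ fixed, all cells have side comparable to $1/k$. Call $\square_{x,n}$ *filled* if at least half of its cells have $\nu$-mass at least $c_1k^{-3}$.

**Lemma 7 (Filling probability).** *If $c_1$ is small enough and $u$ exceeds a constant, then $\square_{x,n}$ is filled with probability at least $1-e^{-c_2un}$.*

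*Proof.* In one full block, let $V_\iota$ count the microphone samples in cell $\iota$, and let $V=\sum_\iota V_\iota$. Coverage gives $\mathbb EV_\iota\asymp b/k^3$. Lemma 1, applied to a cell and to the whole cube, gives

$$\mathbb EV_\iota^2\le\tfrac12\gamma_1\mathbb EV_\iota\quad\text{with }\gamma_1=CH/k^3,\qquad \mathbb EV^2\le Cbn^5H/k^6.$$

The second bound uses $1+\ell^2/\Delta+b\ell^3\le Cn^2H/k^3$ for $\ell\asymp n/k$. Since $\min(v,\gamma_1)\ge v-v^2/\gamma_1$, the capped count $\min(V_\iota,\gamma_1)$ has mean at least $cb/k^3$.

Use only the full even blocks, of which there are at least $T/(4b)$. Call a cell *active* while its capped counts from earlier even blocks total less than $c_1T/k^3$. Let $Y_j$ be the sum of the capped counts of active cells in block $j$. Deterministically,

$$\sum_jY_j\le Cn^3(c_1T+H)/k^3.$$

When at least half of the cells are active, the density comparison for blocks gives

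$$\mathbb E_{j-2}Y_j\ge cbn^3/k^3,\qquad \mathbb E_{j-2}Y_j^2\le Cbn^5H/k^6.$$

Take $\vartheta=c'k^3/(n^2H)$ with $c'$ small. Then $e^{-v}\le1-v+v^2/2$ gives $\mathbb E_{j-2}e^{-\vartheta Y_j}\le e^{-c_3bn/H}$ on that event.

If the cube is not filled, at least half of its cells remain active throughout. Iterating the conditional bound gives $\mathbb E[e^{-\vartheta\sum Y_j};\text{ not filled}]\le e^{-c_3un/4}$. Hence

$$\mathbb P(\text{not filled})\le\exp\big(Cn(c_1u+1)-c_3un/4\big).$$

Here $C$ and $c_3$ do not depend on $c_1$. Choose $c_1$ small and then $u$ large. □

### B.3 The inverse moment

**Proposition 2 (Bounded inverse).** *Under the hypotheses of Theorem 1, there is $u_0$ such that $\|(\hat M+\eta)^{-1}\|_4\le C$ for all $T\ge u_0H$.*

*Proof.* For $x\in\mathcal N$, let $n_x$ be the least $n\le r_0k$ for which $\square_{x,n}$ is filled, or $\infty$ if there is none. By Lemma 7, $\mathbb P(n_x=n)\le e^{-c_2u(n-1)}$. The event $\mathcal G$ that all $n_x$ are finite satisfies $\mathbb P(\mathcal G^c)\le CKe^{-cuk}$. Define the weight

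$$\Theta=\frac2{c_1}\sum_{x:\,n_x<\infty}e^{C_Ln_x}\mathbf 1_{B(x,An_x/k)}.$$

Work on $\mathcal G$ and fix $f\in V_K$. In each cell of $\square_{x,n_x}$ with mass at least $c_1k^{-3}$, choose a sample minimizing $|f|$. The resulting set $Z$ satisfies $k^{-3}\max_Zf^2\le c_1^{-1}\int_{\square_{x,n_x}}f^2d\nu$. Summing (8) over $\mathcal N$ and using (11) gives

$$\|f\|^2\le\int f^2\,\Theta\,d\nu.$$

Write $M_l=M[\Theta^l\nu]$. Since $\Theta$ does not depend on $f$, we have $M_1\succeq I$, and in particular $\hat M$ is invertible. The block matrix $\begin{pmatrix}\hat M&M_1\\M_1&M_2\end{pmatrix}$ is a Gram matrix. Its Schur complement gives $\hat M^{-1}\preceq M_1^{-1}M_2M_1^{-1}$. By Lemma 2,

$$\operatorname{tr}\hat M^{-4}\le\operatorname{tr}M_2^4\le CK\int_\Omega\tilde\omega^4\quad\text{on }\mathcal G,\qquad \omega=\Theta^2\nu. \tag{12}$$

Put $B_x=B(x,1/k)$. By (F1),

$$\tilde\omega(z)\le C\sum_{x\in\mathcal N}e^{-ck^2|z-x|^2}\,k^3\nu(B_x)\,\sup_{B_x}\Theta^2.$$

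Lemma 1 with $n=T$ bounds $k^3\nu(B_x)$ in $L^8(\mathbb P)$. If $c_2u\ge32C_L$, then

$$\Big\|\sup_{B_x}\Theta\Big\|_{L^{16}(\mathbb P)}\le C\sum_{n\ge1}n^3e^{C_Ln}e^{-c_2u(n-1)/16}\le C.$$

The inequalities of Hölder and Minkowski now give $\mathbb E\tilde\omega(z)^4\le C$. Combining this with (12),

$$\|(\hat M+\eta)^{-1}\|_4^4\le C+C\eta^{-4}Ke^{-cuk}.$$

The last term is bounded, because $\eta^{-1}=uH/\beta\le2uk^3e^{2\sqrt k}$. □

## C Proofs for Section 4

**Proof of Theorem 1(a).** Put $E'=E+\eta I$ and $\hat Q=(\hat M+\eta)^{-1}$. Iterating the resolvent identity gives

$$\hat Q=Q-QE'Q+(QE')^2Q-(QE')^3\hat Q.$$

Since $\eta\le K/T\le C/u$, Lemma 3 gives $\|E'\|_4\le Cu^{-1/2}$. By Hölder's inequality and Proposition 2, the expected trace of the last term has size at most $CK\|E'\|_4^3\|\hat Q\|_4\le CKu^{-3/2}$. Using $\mathbb EE=0$ and $\eta^2\operatorname{tr}Q^3\le CKu^{-2}$, we obtain

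$$\mathbb E\operatorname{tr}\hat Q=\operatorname{tr}Q-\eta\operatorname{tr}Q^2+\mathbb E\operatorname{tr}(Q^2EQE)+O(Ku^{-3/2}).$$

Divide by $\operatorname{tr}Q$ and apply Lemma 4. The identity $\int w^{-2}/\int w^{-1}=g|\Omega|$ gives (3). □

**Proof of Theorem 1(b).** Here $\eta\le1$. If $k^2\Delta\ge1$ and $u_1$ is small, then $\operatorname{rank}\hat M\le mT\le K/2$, so $r_T\ge c/\eta$.

Otherwise $T\Delta\le2u_1k$. Jensen's inequality gives $r_T\ge\operatorname{tr}(M+I)^{-1}/\operatorname{tr}Q\ge c$, so we may assume that $\eta$ is small. Put $N=\log(1/\eta)\le C\sqrt k$, $t=N/k^2$ and $r=A_2N/k$, with $A_2$ a large constant.

Fix $z\in\Omega$, and let $f$ be the projection of $q_t(z,\cdot)$ onto $V_K$. Then

$$\|q_t(z,\cdot)-f\|^2\le e^{-tk^2}q_t(z,z)\le C\eta\,t^{-3/2}.$$

By (F1), half of the mass of $q_t(z,\cdot)$ lies within $C\sqrt t$ of $z$, so $\|q_t(z,\cdot)\|^2\asymp t^{-3/2}$. The spectral expansion and the Gaussian tail therefore give

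$$f(z)\ge\|f\|^2\asymp t^{-3/2},\qquad \int_{\Omega\setminus B(z,r)}f^2\le C\eta\,t^{-3/2}.$$

Let $\mathcal A$ be the event that no microphone enters $B(z,r)$ up to time $T\Delta$. The function $\psi(x)=\min_i\min\{1,(|x+p_i-z|/r-1)_+\}$ vanishes on the forbidden positions. Its Dirichlet energy is at most $Cr$, and $\int\psi^2d\mu\ge\frac12$ because $r\to0$. Jensen's inequality for the spectral measure of the killed semigroup $P^{\rm kill}$ gives

$$\mathbb P(\mathcal A)\ge\langle\psi,P^{\rm kill}_{T\Delta}\psi\rangle_\mu\ge\tfrac12e^{-CrT\Delta}\ge\tfrac12\eta^{1/8},$$

once $u_1$ is small.

Put $Y=\int f^2d\nu+\eta\|f\|^2$, so that $\mathbb E[Y\mathbf 1_{\mathcal A}]\le C\eta\,t^{-3/2}$. Two applications of Cauchy–Schwarz give

$$\mathbb E\,\varphi(z)^\top\hat Q\varphi(z)\ge f(z)^2\,\mathbb E\frac1Y\ge\frac{f(z)^2\,\mathbb P(\mathcal A)^2}{\mathbb E[Y\mathbf 1_{\mathcal A}]}\ge ck^3N^{-3/2}\eta^{-3/4}\ge cK\eta^{-1/2}.$$

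Integrating over $z$ gives $\mathbb E\operatorname{tr}\hat Q\ge cK\eta^{-1/2}$, and $\operatorname{tr}Q\le CK$ finishes the proof. □

**Proof of Proposition 1.** Fix $L\ge2$ and a ball $D_0\Subset D$. Started at $x\in D_0$, the motion stays in $B(x,1/k)$ for time $Lu/k^2$ with probability at least $ce^{-CLu}=k^{-o(1)}$.

The recording lasts $T\Delta\ge k$, so it allows at least $ck$ attempts spaced $2t_*$ apart. By (F1), each attempt starts in $D_0$ and succeeds with conditional probability at least $k^{-o(1)}$. Some attempt therefore succeeds with probability tending to one.

A success places at least $LT/(4k^3)$ samples in $B(z,1/k)$, where $z=x+p_1$. By (F2), the unit-norm field $f=\Pi(z,\cdot)/\sqrt{\Pi(z,z)}$ satisfies $f^2\ge cK$ on that ball. Hence $\|\hat M\|_{\rm op}\ge cL$. Since $L$ is arbitrary and $\|M\|_{\rm op}\le C$, the claim follows. □
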